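# Testing Conditional Distribution Equality with Misspecified Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test of Jin, Zhang, Yang and Shao (2026) compares two conditional distributions by fitting a generator to each and evaluating a one-sided kernel statistic on held-out data. Its theory assumes consistent generators. We ask what the test does when the generator class is wrong. Fix any class that is smoothly parametrized by a compact box, and train by minimizing the kernel score of the test's own kernel. If best fits are unique and the Monte Carlo variance is positive, the test keeps its asymptotic level, is asymptotically unbiased, and is consistent whenever the two best fits differ. It also has nontrivial power against $n^{-1/4}$ alternatives whose direction is not orthogonal to the class. Our main result is a converse. Any convergent training procedure that is consistent under correct specification either minimizes the population kernel score globally at every law, or gives the test power tending to zero against some fixed alternative. Maximum likelihood falls in the second case for every smooth scalar mixture density network with an intercept and bounded weights and covariates. The proof rests on a rigidity theorem: a monotone retraction of a convex set onto a smooth image of a box in Hilbert space is a nearest-point map.

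**Keywords.** Conditional distribution; generative model; kernel score; misspecification; monotone operator.

**MSC codes.** 62G10, 62H15, 47H05

## 1 Introduction

Tests of conditional distribution equality (CDE) are used to check simulators and predictive models. In the paired version of the problem, one observes independent copies of $(X,Y,Z)$, where the responses $X,Y\in\mathbb R^{d_X}$ may be dependent given the covariate $Z$. Writing $P$ and $Q$ for the conditional laws of $X$ and $Y$ given $Z$, the hypotheses are

$$H_0:\ P=Q\qquad\text{versus}\qquad H_1:\ P\ne Q .$$

Jin et al. (2026) fit one generator to the pairs $(X_i,Z_i)$ and another to the pairs $(Y_i,Z_i)$. On held-out data, they correlate the difference between the observed responses with the difference between the generated ones, and reject for large values. They prove validity and consistency when both generators are consistent. They prove local power at rate $n^{-1/4}$ when the generator errors are $o(n^{-1/4})$.

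A given architecture, however, usually contains neither $P$ nor $Q$. The fitted generators then converge to approximations that depend on the training method, and the statistic measures the alignment between the true difference and the fitted difference. If this alignment is negative, the test becomes less likely to reject as the sample grows. The framework allows any training method, including likelihood, score matching and Engression, so we ask: *which methods keep the alignment nonnegative?*

For every smooth architecture the answer is the same. Among convergent procedures that recover the truth when it lies in the model, the alignment is always nonnegative if and only if the procedure globally minimizes the population kernel score of the kernel used in the test. The competing procedures need not minimize any loss, and their limits need not depend continuously on the data law.

### 1.1 Related Literature and Our Contributions

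The expected conditional maximum mean discrepancy (ECMMD) was used for paired testing by Chatterjee et al. (2024), with nearest neighbors in place of generators. The generative CDE test of Gao et al. (2026) and the conditional independence test of Shi et al. (2021) impose rates on the generator errors. Jin et al. (2026) need only consistency under the null and fixed alternatives. Their Remark 2.6 leaves open the case in which the generator error is not negligible relative to the signal.

Kernel scores (Gneiting and Raftery, 2007) are established training losses (Shen and Meinshausen, 2025; Zhang et al., 2026). Their robustness as estimation criteria is studied by Briol et al. (2019) and Alquier and Gerber (2024). Zhao et al. (2022) compare two laws by asking whether they share an optimal action, and the quantity $\Gamma$ below is a divergence of their kind. It is also known in other problems that a cross-fitted test keeps its level when the learner has a deterministic limit (Zhou and Zhang, 2026), and that normal calibration can fail otherwise (He and Yan, 2026).

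On the geometric side, nearest-point maps are classically monotone (see Asplund, 1969). The converse is elementary for retractions onto convex sets, but generator classes are typically neither convex nor manifolds. Saks and Yu (2005) showed that a monotone map with finite range on a convex domain is a subgradient selection of a convex function. For infinite ranges one also needs circulations around triangles to vanish (Archer and Kleinberg, 2014). We use this criterion, together with the resolvent parametrization of monotone graphs (Minty, 1962; Alberti and Ambrosio, 1999). The new step is to show that the circulations vanish automatically for a retraction onto a smoothly parametrized set.

We make three contributions. First, we establish power guarantees for kernel-score training without correct specification, identifiable parameters or a convergence rate for the generators (Theorems 2.3 and 2.4). Second, we prove the converse described above (Theorems 2.5 and 2.6). To our knowledge, both its statistical and its geometric forms are new. Third, we show that the $o(n^{-1/4})$ condition of Jin et al. cannot be relaxed to $O(n^{-1/4})$, because local power can then fall below the level (Proposition 3.1).

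### 1.2 Notation

The covariate law $\mathbb P_Z$ is fixed, and conditional laws that agree $\mathbb P_Z$-almost everywhere are identified. The kernel $\mathcal K$ is continuous and positive definite, satisfies $\mathcal K(x,x)\le1$, and has a maximum mean discrepancy that metrizes weak convergence. The Gaussian and Laplacian kernels qualify (Sriperumbudur, 2016).

Let $\mathcal H_0$ be the reproducing kernel Hilbert space of $\mathcal K$. Let $\mathcal H=L^2(\mathbb P_Z;\mathcal H_0)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A conditional law $P$ has the embedding

$$g_P(z)=\int\mathcal K(x,\cdot)\,P(dx\mid z).$$

The map $P\mapsto g_P$ is affine and injective, $\|g_P\|\le1$, and $\|g_P-g_Q\|$ is the ECMMD. We write $|\cdot|$ for the Euclidean norm and $\partial_v$ for a directional derivative.

## 2 Conditional Distribution Equality Testing under Misspecification

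We first describe the quantity that drives the test, then recall the procedure and state our results.

### 2.1 Population drift

Let $\{G_\theta:\theta\in\Theta\}$ be the conditional laws that the architecture can generate, and write $g_\theta=g_{G_\theta}$. The *kernel score* and its risk under $P$ are

$$\ell_\theta(x,z)=\tfrac12\|g_\theta(z)\|_{\mathcal H_0}^2-g_\theta(z)(x),\qquad R_P(\theta)=\tfrac12\|g_\theta\|^2-\langle g_P,g_\theta\rangle .$$

Let $e_P=R_P-\inf R_P$ and $\Theta_P=\{\theta:e_P(\theta)=0\}$. We call $G_\theta$ a *best fit* to $P$ if $\theta\in\Theta_P$, that is, if it is closest to $P$ in ECMMD. Uniqueness of a best fit always refers to the law $G_\theta$, not to the parameter.

If $\theta$ is fitted to $X$ and $\vartheta$ to $Y$, the summands of the test statistic have mean

$$\mu(\theta,\vartheta)=\langle g_P-g_Q,\ g_\theta-g_\vartheta\rangle ,$$

which we call the *drift*.

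**Lemma 2.1.** *For any class of generators, let $\Gamma(P,Q)=\inf_\theta\{e_P(\theta)+e_Q(\theta)\}$. Then*

$$\mu(\theta,\vartheta)=e_P(\vartheta)+e_Q(\theta)-e_P(\theta)-e_Q(\vartheta)\ \ge\ 2\{\Gamma(P,Q)-e_P(\theta)-e_Q(\vartheta)\}.\tag{2.1}$$

The identity follows by expanding the risks. For the inequality, use $e_P(\vartheta)\ge\Gamma-e_Q(\vartheta)$ and $e_Q(\theta)\ge\Gamma-e_P(\theta)$. The error terms in (2.1) are excess risks within the class, so they contain no approximation error.

### 2.2 Testing procedure

We use the statistic of Jin et al. (2026) unchanged. Split $2n$ observations into two folds of size $n$. For fold $j$, apply the same training procedure to the $(X,Z)$ data and to the $(Y,Z)$ data of the other fold, obtaining $\hat\theta_{Xj}$ and $\hat\theta_{Yj}$. For each $i$ in fold $j$, draw $M$ independent responses $\hat X_i^{(m)}$ and $\hat Y_i^{(m)}$ from the two fitted generators at $Z_i$, and set

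$$\hat S_i=\frac1M\sum_{m=1}^M\big\{D_i(\hat X_i^{(m)})-D_i(\hat Y_i^{(m)})\big\},\qquad D_i=\mathcal K(X_i,\cdot)-\mathcal K(Y_i,\cdot).$$

The number $M$ is fixed. With $\hat\sigma_j$ the sample standard deviation of the $\hat S_i$ in fold $j$, the statistic is

$$\hat T_n=\frac12\sum_{j=1}^2\frac1{\hat\sigma_j\sqrt n}\sum_{i\in\text{fold }j}\hat S_i .$$

We read $a/0$ as $+\infty$, $0$ or $-\infty$ according to the sign of $a$, and $\infty-\infty$ as $0$. The level-$\tau$ test rejects when $\hat T_n>\xi_\tau$, the upper $\tau$-quantile of $T^\dagger\sim\mathcal N(0,1/2)$. We write $\mu_j=\mu(\hat\theta_{Xj},\hat\theta_{Yj})$.

*Kernel-score training* means that each fitted parameter minimizes the empirical mean of $\ell_\theta$ over $\Theta$ up to $o_p(n^{-1/2})$.

### 2.3 Theoretical properties

**Assumption 2.2.** The set $\Theta\subset\mathbb R^r$ is a product of compact intervals, and:

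(a) $\theta\mapsto g_\theta\in\mathcal H$ extends to a $C^\infty$ map on a neighborhood of $\Theta$;

(b) $\|g_\theta(z)-g_\vartheta(z)\|_{\mathcal H_0}\le B(z)|\theta-\vartheta|$ for a function $B$ with $\mathbb E B(Z)^2<\infty$.

With the Gaussian kernel, this holds for any network with smooth activations and bounded covariates and noise, by differentiation under the integral. The parametrization may be singular and many-to-one.

When both generators converge to the same law $G$, the limiting variance is

$$\sigma^2=\frac2M\,\mathbb E\operatorname{Var}\{\mathcal K(X,W)-\mathcal K(Y,W)\mid X,Y,Z\},\qquad W\mid X,Y,Z\sim G(\cdot\mid Z).\tag{2.2}$$

The first theorem concerns a fixed law of $(X,Y,Z)$. It is proved in Section SM1.

**Theorem 2.3.** *Under Assumption 2.2 and kernel-score training, $\sqrt n\,\mu_j\ge-o_p(1)$ for $j=1,2$. Moreover:*

*(i) If $P$ and $Q$ have no common best fit, then $\hat T_n\xrightarrow{p}\infty$.*

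*(ii) If $P$ and $Q$ have the same unique best fit $G$ and $\sigma^2>0$, then $\liminf\mathbb P(\hat T_n>\xi_\tau)\ge\tau$. If in addition $H_0$ holds, then $\hat T_n\xrightarrow{d}T^\dagger$.*

For local power, let the law of $(X,Y,Z)$ converge in total variation to a null law. Keep $\mathbb P_Z$ and $Q$ fixed, and let the conditional law $P_n$ of $X$ satisfy

$$H_{1n}:\quad g_{P_n}=g_Q+n^{-\alpha}\Delta,\qquad \Delta\in\mathcal H,\quad 0<\alpha\le1/4 .$$

Let $V_\theta$ be the span of the coordinate directions in which $\theta$ is not at an endpoint of the box, and define

$$\gamma=\inf_{\theta\in\Theta_Q}\ \sup_{v\in V_\theta}\big\{2\langle\Delta,\partial_vg_\theta\rangle-\partial_v^2R_Q(\theta)\big\}\in[0,\infty].\tag{2.3}$$

**Theorem 2.4.** *Suppose that Assumption 2.2 holds, kernel-score training is used, $Q$ has a unique best fit, and $\sigma^2>0$ at the limiting null law. Under $H_{1n}$:*

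*(i) If $\alpha<1/4$ and $\gamma>0$, then $\hat T_n\xrightarrow{p}\infty$.*

*(ii) If $\alpha=1/4$, then $\liminf\mathbb P(\hat T_n>\xi_\tau)\ge\mathbb P(T^\dagger+\gamma/\sigma>\xi_\tau)$.*

*Furthermore, $\gamma>0$ if for every $\theta\in\Theta_Q$ there is a $v\in V_\theta$ with $\langle\Delta,\partial_vg_\theta\rangle\ne0$.*

The proof is in Section SM2. When $Q$ belongs to the model, the supremum in (2.3) is the squared norm of the projection of $\Delta$ onto $\{\partial_vg_\theta:v\in V_\theta\}$. If $\Delta$ lies in each of these spaces, then $\gamma=\|\Delta\|^2$, the oracle value in Theorem 2.5 of Jin et al. In general, $Q$ may lie far from the model.

We now turn to the main result.

**Theorem 2.5.** *Suppose Assumption 2.2(a) holds, and let $\mathcal C$ be a convex set of conditional laws containing the model. Consider any training procedure with values in $\Theta$ such that*

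*(a) on data from any $P\in\mathcal C$, $g_{\hat\theta}$ converges in probability to a nonrandom limit $F(P)$;*

*(b) $F(G_\theta)=g_\theta$ for every $\theta\in\Theta$.*

*If $F(P_0)$ is not the embedding of a best fit for some $P_0\in\mathcal C$, then there are $P\ne Q$ in $\mathcal C$ under which*

$$\hat T_n\xrightarrow{p}-\infty .$$

*This holds for every $M$ and every dependence between $X$ and $Y$ given $Z$. Both $P$ and $Q$ can be taken to be finite mixtures of $P_0$ and laws in the model.*

The theorem applies to each architecture separately. It also covers an optimizer of the correct loss that satisfies (a) and (b) but ends in a suboptimal local minimum at a single law. It follows from the next statement, which is proved in Section SM3.

**Theorem 2.6.** *Let $\mathcal H$ be a real Hilbert space, $\Theta$ a compact box, and $g$ a $C^\infty$ map from a neighborhood of $\Theta$ into $\mathcal H$. Let $\mathcal M=g(\Theta)$, let $C\supseteq\mathcal M$ be convex, and let $F:C\to\mathcal M$ fix every point of $\mathcal M$. Then $F$ is monotone, meaning that*

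$$\langle p-q,\ F(p)-F(q)\rangle\ge0\qquad\text{for all }p,q\in C,$$

*if and only if $F(p)$ is a nearest point of $\mathcal M$ to $p$ for every $p\in C$.*

**Remark 2.7.** Connectedness of $\mathcal M$ matters: every threshold in $(0,1)$ defines a monotone retraction of $\mathbb R$ onto $\{0,1\}$. The requirement that $F$ fix $\mathcal M$ also matters, since minimizers of the kernel score plus a fixed penalty are monotone.

For procedures that minimize a loss, convergence at every law need not be assumed. The following corollary and Theorem 2.5 are proved in Section SM4.

**Corollary 2.8.** *Suppose Assumption 2.2(a) holds and $\mathcal C$ is as in Theorem 2.5. Train by minimizing the empirical mean of a loss $L_\theta(x,z)$ that is continuous in $\theta$, with $\sup_\theta|L_\theta|$ integrable under every law in $\mathcal C$. Suppose that the $L$-risk under $G_\theta$ is minimized exactly at those $\vartheta$ with $G_\vartheta=G_\theta$.*

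*If some $L$-risk minimizer at some law in $\mathcal C$ is not a best fit, then $\hat T_n\xrightarrow{p}-\infty$ under some fixed alternative. Under another fixed alternative, the two generators have different limits and yet $\mu_j\xrightarrow{p}0$.*

## 3 Examples

The proofs for this section are in Section SM5.

**Example 1.** *Let $d_X=1$, $\mathcal K(x,y)=e^{-(x-y)^2/2}$ and $G_\theta=\mathcal N(m(z)+\theta,1)$, where $m$ is known and $\theta\in[-2,2]$. Let $X$ and $Y$ be conditionally independent, let $Q=G_0$, and put*

$$H=\tfrac45\mathcal N(m(z)-1,1)+\tfrac15\mathcal N(m(z)+9,1).$$

The maximum likelihood estimator is the mean residual, clipped to $[-2,2]$. Under $H$ the mean moves to the right while most of the mass moves to the left.

**Proposition 3.1.** *Use maximum likelihood in Example 1, and put $c_0=(4e^{-1/6}-9e^{-27/2})/(15\sqrt3)\approx0.130$.*

*(i) Let $P_n=(1-\epsilon)Q+\epsilon H$ with $\epsilon=un^{-1/4}$ and $u>0$. Then*

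$$\hat T_n\xrightarrow{d}T^\dagger-c_0u^2/\sigma .$$

*The mean squared generator errors in Assumption 2.3(b) of Jin et al. are $O(n^{-1/2})$ when quantile generators are used.*

*(ii) For some $t\in(0,1)$, the fixed alternative $P=(1-t)H+tG_1$ gives $\hat T_n=O_p(1)$, although the conditional means of $X$ and $Y$ differ by one.*

In (i), the limiting power is below $\tau$ and tends to zero as $u$ grows. With kernel-score training, Theorem 2.4 gives a positive shift of at least $3\sqrt3\,c_0^2u^2/\sigma\approx0.088u^2/\sigma$ against the same alternatives. Part (ii) shows that $|\hat T_n|$ can also fail to diverge, even when the fitted generators clearly differ.

**Example 2.** *Let $d_X=1$ and let $Z$ be bounded. Consider a mixture density network*

$$G_\theta(\cdot\mid z)=\sum_{k=1}^K\pi_k(z;w)\,\mathcal N\big(b+m_k(z;w),\,s_k^2(z;w)\big).$$

*Here $\theta=(b,w)$ ranges over a compact box, with $b\in[b_0,b_1]$ and $b_0<b_1$. The weights $\pi_k$, means $m_k$ and positive scales $s_k$ are smooth functions of $(z,w)$.*

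**Proposition 3.2.** *For every network in Example 2 and every kernel as in Section 1.2, maximum likelihood training gives $\hat T_n\xrightarrow{p}-\infty$ under some fixed alternative whose conditional laws are finite Gaussian mixtures.*

## 4 Conclusion

Under misspecification, the training method and the test kernel cannot be chosen independently. For smooth classes, global minimization of the matching kernel score keeps the drift asymptotically nonnegative. Every convergent procedure that is consistent on the model but misses this minimum has an alternative against which the power tends to zero.

We do not claim that kernel-score training is more powerful against every alternative, or that its global minimum is easy to compute. Our null limit requires a unique best fit. Our converse requires smoothness and does not cover general ReLU networks.

## Supplementary Material

### SM1 Proof of Theorem 2.3

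Since $|\hat S_i|\le4$, the average of $\hat S_i$ over fold $j$ is $\mu_j+O_p(n^{-1/2})$, and $\hat\sigma_j\le6$. Hence, for any constant $c>0$ and either choice of sign,

$$\mathbb P(\pm\mu_j\ge c\text{ for }j=1,2)\to1\quad\Longrightarrow\quad\hat T_n\xrightarrow{p}\pm\infty .\tag{S1}$$

**Lemma S1.** *Let the law of $(X,Y,Z)$ converge in total variation, with $\mathbb P_Z$ fixed. Suppose that all four fitted embeddings converge in probability to $g_G$, and that (2.2) is positive at the limiting law. Then $\hat\sigma_j\xrightarrow{p}\sigma$, and the two sums $n^{-1/2}\sum_{i\in\mathrm{fold}\,j}(\hat S_i-\mu_j)$ converge jointly to $\mathcal N(0,\sigma^2I_2)$.*

*Proof.* Write $\hat S_i=\bar S_i+\varepsilon_i$, where

$$\bar S_i=\langle D_i,\ g_{\hat\theta_{Xj}}(Z_i)-g_{\hat\theta_{Yj}}(Z_i)\rangle_{\mathcal H_0}.$$

Given the generators for fold $j$, the $\bar S_i$ in that fold are i.i.d. with mean $\mu_j$. Their second moment is at most $4\|g_{\hat\theta_{Xj}}-g_{\hat\theta_{Yj}}\|^2=o_p(1)$. Thus $n^{-1/2}\sum(\bar S_i-\mu_j)$ and $n^{-1}\sum\bar S_i^2$ are both $o_p(1)$.

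For a conditional law $G'$, let $V(G')$ be the expectation in (2.2), taken at the limiting law with $W\sim G'(\cdot\mid Z)$. If $g_{G'_k}\to g_G$, every subsequence has a further subsequence along which $G'_k(\cdot\mid z)\to G(\cdot\mid z)$ weakly for almost every $z$. Since $\mathcal K$ is bounded and continuous, $V(G'_k)\to V(G)$.

Given all data and generators, the $2n$ variables $\varepsilon_i$ are independent, centered and bounded. By Chebyshev's inequality and convergence in total variation, their average conditional variance in fold $j$ is

$$\{V(G_{\hat\theta_{Xj}})+V(G_{\hat\theta_{Yj}})\}/M+o_p(1)=\sigma^2+o_p(1).$$

The conditional Lyapunov theorem gives the joint normal limit. The conditional law of large numbers gives $n^{-1}\sum\varepsilon_i^2\xrightarrow{p}\sigma^2$, and hence $\hat\sigma_j\xrightarrow{p}\sigma$. ∎

**Lemma S2.** *Under Assumption 2.2, let $\hat\theta$ be obtained by kernel-score training on data from $P_n$. Suppose either that $P_n=P$ is fixed, or that $g_{P_n}\to g_P$ and $P$ has a unique best fit. Then $e_{P_n}(\hat\theta)=o_p(n^{-1/2})$, and the distance from $g_{\hat\theta}$ to $g(\Theta_P)$ is $o_p(1)$.*

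*Proof.* Let $\mathbb G_n(\theta)$ be $\sqrt n$ times the centered empirical mean of $\ell_\theta$. We have $|\ell_\theta|\le3/2$ and

$$|\ell_\theta-\ell_\vartheta|(x,z)\le2\|g_\theta(z)-g_\vartheta(z)\|_{\mathcal H_0}\le2B(z)|\theta-\vartheta| .$$

The $L^2$ bracketing numbers at scale $\delta$ are therefore $O(\delta^{-r})$, uniformly in $n$. The bracketing maximal inequality (van der Vaart, 1998, Example 19.7 and Lemma 19.36) gives $\sup|\mathbb G_n|=O_p(1)$ and, for every $\delta_n\to0$,

$$\sup_{\|g_\theta-g_\vartheta\|\le\delta_n}|\mathbb G_n(\theta)-\mathbb G_n(\vartheta)|=o_p(1).$$

The first bound, compactness, and the uniform convergence $R_{P_n}\to R_P$ prove the statement about the distance. In either case of the lemma, there is then a possibly random $\theta_n\in\Theta_{P_n}$ with $\|g_{\hat\theta}-g_{\theta_n}\|=o_p(1)$. Consequently,

$$e_{P_n}(\hat\theta)\le n^{-1/2}|\mathbb G_n(\hat\theta)-\mathbb G_n(\theta_n)|+o_p(n^{-1/2})=o_p(n^{-1/2}).\qquad∎$$

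Lemmas 2.1 and S2 give $\mu_j\ge2\Gamma(P,Q)-o_p(n^{-1/2})$, which proves the first assertion of the theorem. In case (i), $\Gamma>0$ by compactness, and (S1) applies. In case (ii), Lemma S2 verifies the hypothesis of Lemma S1. The claims follow because $\sqrt n\mu_j\ge-o_p(1)$, and $\mu_j=0$ under $H_0$. ∎

### SM2 Proof of Theorem 2.4

Put $\epsilon=n^{-\alpha}$, so that $R_{P_n}(\theta)=R_Q(\theta)-\epsilon\langle\Delta,g_\theta\rangle$. We first show that, for any deterministic sequence $\theta_n$,

$$e_Q(\theta_n)=o(\epsilon^2)\quad\Longrightarrow\quad\liminf\epsilon^{-2}e_{P_n}(\theta_n)\ge\gamma/2 .\tag{S2}$$

By compactness, it suffices to treat subsequences along which $\theta_n\to\theta_0\in\Theta_Q$. Fix $v\in V_{\theta_0}$. For each real $t$, the point $\theta_n+t\epsilon v$ eventually lies in $\Theta$, and

$$-o(\epsilon^2)\le R_Q(\theta_n+t\epsilon v)-R_Q(\theta_n)\le t\epsilon\,\partial_vR_Q(\theta_n)+Ct^2\epsilon^2 .$$

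Taking $t$ small and of either sign shows that $\partial_vR_Q(\theta_n)=o(\epsilon)$. A Taylor expansion now gives

$$e_{P_n}(\theta_n)\ge R_{P_n}(\theta_n)-R_{P_n}(\theta_n+\epsilon v)=\epsilon^2\big\{\langle\Delta,\partial_vg_{\theta_0}\rangle-\tfrac12\partial_v^2R_Q(\theta_0)+o(1)\big\}.$$

The supremum over $v$ yields (S2). The same argument, with the step $-\epsilon v$, proves (S2) with $P_n$ and $Q$ interchanged. Limit points still lie in $\Theta_Q$ because $R_{P_n}\to R_Q$ uniformly.

Since $\epsilon^2\ge n^{-1/2}$, Lemma S2 provides a deterministic $\delta_n\to0$ such that $e_{P_n}(\hat\theta_{Xj})$ and $e_Q(\hat\theta_{Yj})$ are at most $\delta_n\epsilon^2$ with probability tending to one. The identity in (2.1) and both versions of (S2) give $\mathbb P(\mu_j\ge\gamma'\epsilon^2)\to1$ for every $\gamma'<\gamma$. Lemma S1 then proves (i) and (ii).

Finally, $V_\vartheta\supseteq V_\theta$ for $\vartheta$ near $\theta$, so the supremum in (2.3) is lower semicontinuous in $\theta$. It is positive wherever some $\langle\Delta,\partial_vg_\theta\rangle$ is nonzero, as one sees by rescaling $v$. Compactness of $\Theta_Q$ completes the proof. ∎

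### SM3 Proof of Theorem 2.6

We need an envelope theorem for arbitrary, possibly degenerate, critical points. Its proof adapts the usual induction in Sard's theorem.

**Lemma S3.** *Let $U\subset\mathbb R^k$ be open, with $k\ge0$. Let $h:\mathbb R^2\times U\to\mathbb R$ be $C^\infty$ and let $y:\mathbb R^2\to\mathbb R^2$ be Lipschitz. Then $Dy(s)$ is symmetric at almost every $s$ for which there is a $\theta\in U$ with*

$$\nabla_\theta h(s,\theta)=0,\qquad\nabla_sh(s,\theta)=y(s).$$

*Proof.* Put $a=\nabla_sh$ and consider the one-form $\omega=dh-a_1ds_1-a_2ds_2$. It vanishes exactly where $\nabla_\theta h=0$. Call a form *flat* at a point if its coefficients vanish there to infinite order.

*Step 1: reduction to flat points.* For any smooth one-form on a manifold, there are countably many submanifolds such that each zero of the form lies on one of them, and the restriction of the form to that submanifold is flat at that zero.

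We prove this by induction on the dimension, the case of dimension zero being trivial. Flat zeros are covered by the manifold itself. At any other zero, in a chart from a countable atlas, some derivative $\varphi$ of some coefficient, possibly of order zero, satisfies $\varphi=0$ and $\nabla\varphi\ne0$. The point thus lies on one of countably many hypersurfaces $\{\varphi=0,\nabla\varphi\ne0\}$. It is a zero of the restricted form, and the induction hypothesis applies.

*Step 2: coordinates.* Fix one such submanifold for $\omega$. By Sard's theorem, the critical values of its projection to $s\in\mathbb R^2$ form a null set. The regular points are covered by countably many compact boxes $S\times W\subset\mathbb R^2\times\mathbb R^q$ in local coordinates $(s,w)$. In these coordinates,

$$-d\omega=(\partial_{s_1}a_2-\partial_{s_2}a_1)\,ds_1\wedge ds_2+\sum_{i,l}\partial_{w_l}a_i\,dw_l\wedge ds_i .$$

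Let $N$ be the closed set of flat points of $\omega$ in one box. The form $d\omega$ is flat on $N$ too. Hence, for $(s,w)\in N$, the matrix $D_sa(s,w)$ is symmetric, and Taylor's theorem gives

$$|a(s,w')-a(s,w)|\le C|w'-w|^{q+1}\qquad\text{for all }w'\in W.\tag{S3}$$

*Step 3: the derivatives agree.* Fix $i,j\in\{1,2\}$. Let $\mathcal B$ be the set of $s$ at which $y$ is differentiable and there is a $w$ with

$$(s,w)\in N,\qquad y(s)=a(s,w),\qquad\partial_{s_j}y_i(s)\ne\partial_{s_j}a_i(s,w).$$

It suffices to prove that $\mathcal B$ is null. As a projection of a Borel set, it is Lebesgue measurable. By Fubini's theorem we may restrict to a line parallel to the $j$th axis, with coordinate $t$.

Choose such a $w(t)$ for each point $t$ of $\mathcal B$ on the line. For each of these points there is an integer $l$ such that

$$|y_i(t')-a_i(t',w(t))|\ge|t'-t|/l\qquad\text{for all }t'\text{ in the box with }|t'-t|\le1/l .$$

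Consider the points that share a value of $l$ and lie in one interval of length $1/l$. For any two of them, (S3) at $(t',w(t'))$ gives

$$|t'-t|/l\le|a_i(t',w(t'))-a_i(t',w(t))|\le C|w(t')-w(t)|^{q+1}.$$

Divide $W$ into $m^q$ boxes of diameter $O(1/m)$. The points under consideration are then covered by $m^q$ sets of diameter $O(m^{-q-1})$. Letting $m\to\infty$ shows that they form a null set. A countable union finishes the proof. ∎

*Proof of Theorem 2.6.* If $F$ selects nearest points, add the inequalities $\|p-F(p)\|^2\le\|p-F(q)\|^2$ and $\|q-F(q)\|^2\le\|q-F(p)\|^2$ to obtain monotonicity.

Conversely, let $F$ be monotone. For $p,q\in C$ define

$$I(p,q)=\int_0^1\langle F(p+t(q-p)),\ q-p\rangle\,dt .$$

The integrand is bounded and nondecreasing, so the integral exists and

$$I(p,q)\ge\langle F(p),q-p\rangle .\tag{S4}$$

*Step 1: stationarity.* Suppose $F(p)=g_\theta$ and $v\in V_\theta$. Monotonicity at $p$ and $g_{\theta+tv}$ gives $\langle p-g_{\theta+tv},\,g_\theta-g_{\theta+tv}\rangle\ge0$ for small $t$. Dividing by $t$ and letting $t\to0$ from both sides yields

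$$\langle p-g_\theta,\ \partial_vg_\theta\rangle=0 .\tag{S5}$$

Steps 2–4 show that, for all $p_0,p_1,p_2\in C$,

$$I(p_0,p_1)+I(p_1,p_2)+I(p_2,p_0)=0 .\tag{S6}$$

For collinear points this is additivity of the integral, so we assume that they span a triangle.

*Step 2: regularization.* Write the plane of the triangle as $\{p_0+Ex:x\in\mathbb R^2\}$, where $E$ is a linear isometry, and let $\triangle\subset\mathbb R^2$ be the corresponding triangle. The map $A(x)=E^*F(p_0+Ex)$ is monotone on $\triangle$ and bounded by $\rho=\max_\Theta\|g_\theta\|$. The left side of (S6) is the circulation of $A$ around $\partial\triangle$.

Let $\bar A$ be a maximal monotone extension of $A$. We use two standard facts (Minty, 1962; Rockafellar and Wets, 1998, Chapter 12):

- Outside a Lebesgue null set, $\bar A(x)$ has at most one element.
- For $\lambda>0$, every $s\in\mathbb R^2$ has a unique representation $s=x(s)+\lambda y(s)$ with $y(s)\in\bar A(x(s))$. The map $x(\cdot)$ is monotone and 1-Lipschitz.

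For $s\in\triangle$, monotonicity gives $(x(s)-s)\cdot(y(s)-A(s))\ge0$, that is, $|y(s)|^2\le y(s)\cdot A(s)$. Thus $|y(s)|\le\rho$ and $|x(s)-s|\le\lambda\rho$.

Let $\triangle_k$ be $\triangle$ shrunk about its centroid by the factor $1-1/k$. Choose $\lambda=\lambda_k\to0$ so small that $x(\triangle_k)\subset\triangle$.

*Step 3: $Dy$ is symmetric almost everywhere on $\triangle_k$.* The derivatives exist almost everywhere by Rademacher's theorem, and $Dx=I_2-\lambda Dy$.

Suppose first that $\det Dx(s)=0$. Then $Dx(s)=uv^\top$ for some $u,v\in\mathbb R^2$, and monotonicity gives $(u\cdot\xi)(v\cdot\xi)\ge0$ for all $\xi$. Hence $u$ and $v$ are linearly dependent, so $Dx(s)$ and $Dy(s)$ are symmetric.

By the area formula, $\det Dx=0$ almost everywhere on the preimage under $x(\cdot)$ of any null set. For almost every remaining $s$, therefore, $\bar A(x(s))$ is a singleton. Then $y(s)=E^*g_\theta$, where $g_\theta=F(p_0+Ex(s))$. On the relatively open face of $\Theta$ that contains $\theta$, define

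$$h(s,\vartheta)=\langle p_0+Es,\ g_\vartheta\rangle-\tfrac12\|g_\vartheta\|^2-\tfrac\lambda2|E^*g_\vartheta|^2 .$$

We have $\nabla_sh(s,\theta)=y(s)$. For $v\in V_\theta$, (S5) gives

$$\partial_vh(s,\theta)=\langle p_0+E(s-\lambda y(s))-g_\theta,\ \partial_vg_\theta\rangle=0 .$$

Lemma S3, applied to each of the finitely many faces, proves the claim. By Green's theorem for Lipschitz fields, the circulation of $y$ around $\partial\triangle_k$ is zero.

*Step 4: passage to the limit.* Parametrize a side of $\triangle$ as $c(t)=c(0)+tv$ for $t\in[0,1]$, and let $c_k(t)$ be the corresponding side of $\triangle_k$. As $k\to\infty$, we have $x(c_k(t))\to c(t)$, while $y(c_k(t))$ stays bounded. By monotonicity, any limit point $y_\infty$ of the latter sequence satisfies

$$(t-t')\,v\cdot\{y_\infty-A(c(t'))\}\ge0\qquad\text{for all }t'\in[0,1].$$

Hence $v\cdot y(c_k(t))\to v\cdot A(c(t))$ at every interior continuity point of the nondecreasing function $t\mapsto v\cdot A(c(t))$. Bounded convergence on the three sides proves (S6).

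*Step 5: identification of the potential.* Fix $p_*\in C$ and put $\Psi(p)=I(p_*,p)$. By (S4) and (S6),

$$\Psi(q)\ge\Psi(p)+\langle F(p),q-p\rangle\qquad\text{for all }p,q\in C.\tag{S7}$$

For $m\in\mathcal M$, put $\psi(m)=\Psi(m)-\|m\|^2/2$. Since $F$ fixes $\mathcal M$, (S7) in both directions gives

$$|\psi(m)-\psi(m')|\le\tfrac12\|m-m'\|^2 .$$

Thus $\theta\mapsto\psi(g_\theta)$ has increments $O(|\theta-\theta'|^2)$ on the convex set $\Theta$, so it equals a constant $\psi_0$.

Now take $p\in C$ and $m\in\mathcal M$. Apply (S7) first from $m$ to $p$, and then from $p$ to $F(p)$:

$$\psi_0+\langle m,p\rangle-\tfrac12\|m\|^2\ \le\ \Psi(p)\ \le\ \psi_0+\langle F(p),p\rangle-\tfrac12\|F(p)\|^2 .$$

This says that $\|p-F(p)\|\le\|p-m\|$. ∎

### SM4 Proofs of Theorem 2.5 and Corollary 2.8

For Theorem 2.5, identify laws with their embeddings, and let $C$ be the convex hull of $\mathcal M=g(\Theta)$ and $g_{P_0}$. Since $\mathcal M$ is compact, $F$ maps $C$ into $\mathcal M$. It fixes $\mathcal M$ and is not a nearest-point map. By Theorem 2.6, there are $P,Q$ with embeddings in $C$ such that

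$$\mu_*=\langle g_P-g_Q,\ F(P)-F(Q)\rangle<0 .$$

In particular, $P\ne Q$. Each fitted embedding converges in probability, whatever the dependence between $X$ and $Y$. Therefore $\mu_j\xrightarrow{p}\mu_*$, and (S1) applies.

For the corollary, select an $L$-risk minimizer $\theta_P$ for each $P\in\mathcal C$, including the one that is not a best fit. Put $F(P)=g_{\theta_P}$. This map fixes the model, so Theorem 2.6 again gives $P,Q$ with $\mu_*<0$. For $t\in(0,1]$, set

$$P_t=(1-t)P+tG_{\theta_P},\qquad Q_t=(1-t)Q+tG_{\theta_Q}.$$

The parameter $\theta_P$ minimizes the $L$-risk under both components of $P_t$. Every minimizer under $P_t$ must therefore minimize the risk under $G_{\theta_P}$, and so it generates the law $G_{\theta_P}$. The uniform law of large numbers and compactness give $g_{\hat\theta_{Xj}}\xrightarrow{p}F(P)$. Likewise, $g_{\hat\theta_{Yj}}\xrightarrow{p}F(Q)$. Under $(P_t,Q_t)$ we obtain

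$$\mu_j\xrightarrow{p}(1-t)\mu_*+t\|F(P)-F(Q)\|^2 .$$

Since $F(P)\ne F(Q)$, we have $P_t\ne Q_t$. The limit is negative for small $t$, where (S1) applies, and is zero at some $t\in(0,1)$. ∎

### SM5 Proofs for Section 3

*Proof of Proposition 3.1.* The embeddings of $\mathcal N(a,1)$ and $\mathcal N(b,1)$ have inner product $k(a-b)$, where $k(x)=3^{-1/2}e^{-x^2/6}$. Hence

$$f(\theta):=\langle g_H-g_Q,\ g_\theta\rangle=\tfrac45k(\theta+1)+\tfrac15k(\theta-9)-k(\theta).$$

Direct calculation gives $f'(0)=-c_0$, $f(1)-f(0)\approx-0.065$ and $\|\partial_\theta g_\theta\|^2=-k''(0)=1/(3\sqrt3)$. The mean residual under $H$ is one.

In (i), $\hat\theta_{Xj}=\epsilon+O_p(n^{-1/2})$ and $\hat\theta_{Yj}=O_p(n^{-1/2})$. Therefore

$$\sqrt n\,\mu_j=\sqrt n\,\epsilon\{f(\hat\theta_{Xj})-f(\hat\theta_{Yj})\}\xrightarrow{p}-c_0u^2 .$$

The variance (2.2) is positive, because $X\ne Y$ almost surely and $G_0$ has full support. Lemma S1 gives the stated limit.

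To bound the generator errors, let $\kappa\sim\mathcal N(0,1)$, and let $\phi_n$ be the increasing map that sends $\kappa$ to the residual law of $P_n$. The true and fitted generators are $\tilde X=m(Z)+\phi_n(\kappa)$ and $\hat X=m(Z)+\hat\theta_{Xj}+\kappa$. Talagrand's (1996) inequality $W_2^2(\nu,\mathcal N(0,1))\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,1))$, together with $\mathrm{KL}\le\chi^2$, gives

$$\mathbb E|\phi_n(\kappa)-\kappa|^2\le2\epsilon^2\chi^2(H\,\|\,Q)=O(n^{-1/2}).$$

Consequently, $\mathbb E\|\mathcal K(\tilde X,\cdot)-\mathcal K(\hat X,\cdot)\|_{\mathcal H_0}^2\le\mathbb E|\tilde X-\hat X|^2=O(n^{-1/2})$. The corresponding error for $Y$ is $O(n^{-1})$.

In (ii), $\hat\theta_{Xj}=1+O_p(n^{-1/2})$ for every $t$, so

$$\mu_j=(1-t)\{f(1)-f(0)\}+t\|g_1-g_0\|^2+O_p(n^{-1/2}).$$

Choose $t\in(0,1)$ so that the leading terms cancel. The Monte Carlo variance is positive and continuous in the fitted parameters, so $\hat\sigma_j$ is bounded away from zero in probability. Hence $\hat T_n=O_p(1)$. ∎

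*Proof of Proposition 3.2.* A Gaussian density depends smoothly in $L^1$ on its mean and scale, and the embedding is a bounded linear map on $L^1$. Since $Z$ is bounded, Assumption 2.2(a) holds.

Let $\mathcal C$ be the convex hull of the model and the laws $\mathcal N(u,1)$, $u\in\mathbb R$. The log loss is bounded in absolute value by $C(1+x^2)$ and is strictly proper, so it meets the conditions of Corollary 2.8. It remains to find a law at which a likelihood maximizer is not a best fit.

Let $\theta_*$ minimize the unconditional mean of the generated response over $\Theta$. No parameter with $b=b_1$ generates $G_{\theta_*}$, since lowering $b$ would then give a smaller mean. By compactness,

$$\delta=\min_{\theta:\,b=b_1}\|g_\theta-g_{\theta_*}\|>0 .$$

Fix $0<\eta<\delta/4$ and put $P=(1-\eta)G_{\theta_*}+\eta\,\mathcal N(u,1)$. Since $\|g_P-g_{\theta_*}\|\le2\eta$, every best fit to $P$ lies within $4\eta<\delta$ of $g_{\theta_*}$.

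Choose $A$ such that $|b+m_k|\le A$ and $1/A\le s_k^2\le A$ on $\Theta$ and the support of $Z$. The derivative of the log density in $b$ is a convex combination of the numbers $(x-b-m_k)/s_k^2$. It is at most $A(|x|+A)$ in absolute value, and at least $(x-A)/A$ when $x\ge A$. For large $u$, its expectation under $P$ is therefore positive for every $\theta\in\Theta$. Every population likelihood maximizer then has $b=b_1$, and so is not a best fit. ∎
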